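# Permanence times of up states across the transition to chaos in random networks with noisy synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Slow synaptic noise has been proposed as the origin of a power law $P(T)\sim T^{-3/2}$ for the duration of cortical up states, and this law has been discussed as a possible sign of criticality. We determine the exponent in a recurrent network that has a phase transition. Rate units are updated at random times and coupled by sparse random weights of both signs. Each synapse is noisy and is depleted by the mean afferent rate. We let size, connectivity and time tend to infinity, in this order, and assume that the population averages settle to a fixed point. For slow synapses, we prove power laws for the tail of the durations, pooled over units, between the neuronal and the synaptic time scales. In the stable phase the exponent is $3/2$. At the edge of chaos, beyond an explicit crossover time, the rescaled input of a unit converges to a fractional Brownian motion. The exponent is then $7/4$ for smooth transduction functions and $5/3$ for the threshold-linear one. In the chaotic phase it is $1+1/q>2$, with logarithmic accuracy, where $q$ is the plateau of the autocorrelation. For threshold-linear units with zero threshold and zero mean coupling, depression creates a locally stable critical state at every sufficiently strong coupling.

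## Author Summary

Cortical populations stay active for very irregular lengths of time. Does this irregularity tell us whether the underlying network is close to an instability? We answer the question for a class of large random networks with slow, noisy synapses. In this class, power laws occur on both sides of the instability as well as at it, so their presence is no evidence of criticality. Their exponent, however, distinguishes the three cases.

## Introduction

Cortical activity often alternates between an active up state and a quiet down state, and the time $T$ spent in one up state varies over orders of magnitude. Mejias, Kappen and Torres [1] attributed this variability to noise in slowly recovering synapses. In their analysis, a single population is up whenever a synaptic variable exceeds a threshold. Approximating this variable by an Ornstein–Uhlenbeck process, they obtained $P(T)\sim T^{-3/2}$. They also pointed to the power law of wake episodes, whose measured exponent is about $2.2$ [2].

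Their work leaves two questions open. The first is what becomes of the law in a sparsely connected network, where each synapse has its own noise and the fluctuations are fed back recurrently. The second is how the law relates to criticality. Power laws can arise far from any critical point [3], so an answer requires the exponent at a phase transition and on both sides of it.

Random rate networks have such a transition, from a stable fixed point to chaos [4,5]. Their autocorrelation has been studied by mean-field methods under spiking noise [5] and coloured input noise [6]. For critical feedforward networks, Fernandez Sarmiento [7] found that dropout of strength $k$ decorrelates signals by $k^{1/2}$ for smooth activations and by $k^{2/3}$ for kinked ones. The same algebraic balance appears below. Two mechanisms for non-Brownian exponents are also known. Fractional Brownian motion of index $H$ is associated with the return-time exponent $2-H$ [8,9], and slowly modulated escape rates give exponents of $2$ or more [10,11]. To our knowledge, none of this has been turned into a permanence-time law for a recurrent random network.

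We derive such laws here, starting from a finite network with random updating and with depression driven by the mean afferent rate. We work in the limit of large size and connectivity, when the population averages converge and the synapses are slow. The exponent is $3/2$ in the stable phase, $7/4$ or $5/3$ at the transition beyond a crossover time, and larger than $2$ in the chaotic phase. The fractional Brownian motion at the transition is generated by the network from Markovian synaptic noise. The same classification holds for threshold crossings of the input in every stationary mean-field solution of the deterministic rate equation, although there we do not prove that such solutions are reached.

## Methods

We consider $N$ units, each representing a local population with firing rate $\nu_i\ge0$. Unit $i$ receives $C$ synapses, from afferents $j\in\partial i$ drawn independently and uniformly. Its input is

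$$h_i(t)=\sum_{j\in\partial i}\Big(\frac JC+\frac{g\,w_{ij}}{\sqrt C}\Big)x_{ij}(t)\,\nu_j(t)-\theta .\tag{1}$$

Here $g>0$, and the $w_{ij}$ are i.i.d. with mean zero, variance one and finite fourth moment. Each synapse obeys the equation of [1], with its own Brownian motion:

$$dx_{ij}=\Big[\frac{1-x_{ij}}{\tau_r}-u\,x_{ij}\bar\nu_i\Big]dt+\frac D{\tau_r}\,dB_{ij},\qquad \bar\nu_i=\frac1C\sum_{j\in\partial i}\nu_j ,\tag{2}$$

where $\tau_r,D>0$ and $u\ge0$. Depletion is driven by a mean rate. The derivation in [1] likewise replaces the rate in this term by a mean value.

Each unit has a Poisson clock of rate one, and at each ring $\nu_i$ is replaced by $\mathcal S(h_i)$. Thus $\dot\nu_i=-\nu_i+\mathcal S(h_i)+\zeta_i$, where $\zeta_i$ is the centred noise due to updating. The transduction function $\mathcal S$ is nonnegative, nondecreasing and nonconstant. It is either *smooth*, meaning $C^2$ with bounded $\mathcal S'$ and $\mathcal S''$, or *threshold-linear*, $\mathcal S(h)=\max(h,0)$.

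The initial rates are i.i.d. with $0<E\nu_i(0)^4<\infty$. The initial $x_{ij}$ are i.i.d. with positive mean and finite fourth moment. All these sources of randomness are independent.

Fix a level $\nu_c$ such that $\{\mathcal S>\nu_c\}=(h_c,\infty)$ with $h_c$ finite. A unit is *up* when $\nu_i>\nu_c$. Let $n_{N,C}(s,t)$ be the number of up states that begin during $(s,s+1]$ and last longer than $t$, divided by $N$.

We first obtain the limit of a large network and its stationary correlation function. We then find the scaling of this function and, from it, the permanence times. The letters $c,c'$ denote positive constants, and $A\ll B$ means $A/B\to0$.

### *A. The limit of a large network*

The limit is a single unit driven by a Gaussian process $h$, independent of its clock and initial rate, with

$$Eh(t)=J\bar x(t)r(t)-\theta,\qquad \operatorname{Cov}(h(s),h(t))=g^2K(s,t)A(s,t).\tag{3}$$

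Here $r(t)=E\nu(t)$ and $A(s,t)=E\nu(s)\nu(t)$. The functions $\bar x$ and $K$ are the corresponding moments of $\tilde x$, the solution of (2) with $r$ in place of $\bar\nu_i$.

**Uniqueness.** Write $A(t)=A(t,t)$ and $v=\operatorname{Var}\tilde x$. Let $\langle\cdot\rangle$ denote the average over a Gaussian input with mean $m=J\bar xr-\theta$ and variance $\sigma^2=g^2(\bar x^2+v)A$. At equal times we have the closed system

$$\begin{aligned}\dot r&=-r+\langle\mathcal S\rangle,&\dot{\bar x}&=(1-\bar x)/\tau_r-u\bar xr,\\ \dot A&=-A+\langle\mathcal S^2\rangle,&\dot v&=-2(1/\tau_r+ur)v+D^2/\tau_r^2.\end{aligned}\tag{4}$$

Both $A$ and $\bar x$ stay positive, so $\sigma>0$ and the system is locally Lipschitz. For $s\le t$, conditioning on the last rings before $s$ and $t$ gives

$$A(s,t)=e^{s-t}A(s)+\int_s^te^{t'-t}\Big[e^{-s}r(0)E\mathcal S(h(t'))+\int_0^se^{s'-s}E[\mathcal S(h(s'))\mathcal S(h(t'))]\,ds'\Big]dt'.\tag{5}$$

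For Gaussian $h,h'$, the derivative of $E[\mathcal S(h)\mathcal S(h')]$ with respect to the covariance is $E[\mathcal S'(h)\mathcal S'(h')]$ (Price's formula), which is bounded. On a bounded time interval, the difference $\delta A$ of two solutions therefore satisfies

$$\sup_{t\ge s}|\delta A(s,t)|\le c\int_0^s\sup_{t\ge s'}|\delta A(s',t)|\,ds',$$

and so it vanishes.

**The limit $N\to\infty$.** We use the tree argument for diluted networks [12,13]. The trajectory of a unit on $[0,L]$ depends only on the units reached by following afferents along rings at decreasing times. On the $C$-ary tree, the expected number of such paths is at most $\sum_n(CL)^n/n!<\infty$. Hence, with probability tending to one, the explorations from two given units coincide with two independent explorations of the tree. The contribution of a unit to $n_{N,C}$ is bounded by its number of rings in $(s,s+1]$. By Chebyshev's inequality, $n_{N,C}$ converges in probability to the expected count at the root of the tree.

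**The limit $C\to\infty$.** On the tree, the afferent rates are independent copies of the rate of the root. They are independent of its weights, synaptic noises and clock. Since $\bar\nu_i\ge0$, integration by parts in (2) gives

$$\sup_{[0,L]}|x_{ij}|\le X_{ij}:=1+|x_{ij}(0)|+\frac{2D}{\tau_r}\sup_{[0,L]}|B_{ij}| .$$

Conditioning on the products $x_{ij}\nu_j$ in (1) and using Jensen's inequality, we get $Eh(t)^4\le c(1+E\nu(t)^4)$, uniformly in $C$. Thus

$$E\nu(t)^4\le E\nu(0)^4+c\int_0^t\big(1+E\nu(s)^4\big)ds .$$

Iterating this bound on trees of finite depth and applying Fatou's lemma bounds $E\nu(t)^4$ on $[0,L]$, uniformly in $C$.

The rate changes only at rings, so $E(\nu(t)-\nu(s))^2\le c|t-s|^{1/2}$. Its first two moments are therefore equicontinuous, and along a subsequence they converge uniformly to some $r$ and $A$. Then $E\int_0^L|\bar\nu_i-r|\to0$, while

$$\sup_{[0,L]}|x_{ij}-\tilde x_{ij}|\le uX_{ij}\int_0^L|\bar\nu_i-r| .$$

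By the law of large numbers, the empirical mean and second moments of the products $x_{ij}\nu_j$ converge in probability to $\bar xr$ and $KA$. Their empirical fourth moments are bounded in mean. Lyapunov's central limit theorem, applied to the weights conditionally on these products, gives the Gaussian finite-dimensional limit (3). By uniqueness, the whole sequence converges.

Given the clock and the initial rate, the count depends only on the signs of $h-h_c$ at finitely many times. Since $\sigma>0$, the expected count converges as well.

### *B. The stationary correlation function*

From now on we assume that the solution of (4) converges to a fixed point with $\sigma>0$. We call such a point a *steady state*; examples are given in the Results. Define

$$\tau=\frac{\tau_r}{1+u\tau_rr},\qquad \rho=\frac v{\bar x^2+v}=\frac{D^2}{2\tau+D^2},\qquad \epsilon=\frac\rho\tau,\qquad k(\ell)=\rho\,(1-e^{-|\ell|/\tau}).$$

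Then $K(s,s+\ell)\to(\bar x^2+v)(1-k(\ell))$ as $s\to\infty$. The parameter

$$\chi=\frac{\sigma^2\langle\mathcal S'^2\rangle}{\langle\mathcal S^2\rangle}\tag{6}$$

equals $g^2(\bar x^2+v)\langle\mathcal S'^2\rangle$, the usual stability parameter [4,5]. As is customary, we call the cases $\chi<1$, $\chi=1$ and $\chi>1$ stable, critical and chaotic. We do not compute Lyapunov exponents.

For two $N(m,\sigma^2)$ inputs with correlation $z$, let

$$F(z)=\frac{E[\mathcal S(h)\mathcal S(h')]}{\langle\mathcal S^2\rangle},\qquad f(p)=1-F(1-p).$$

The Hermite expansion gives $F(z)=\sum_na_nz^n$ with $a_n\ge0$, $\sum a_n=1$ and $a_0,a_1>0$. Some higher coefficient is also positive, because $\mathcal S$ is not affine. Hence, on $[0,1]$, the function $f$ is $C^1$ and strictly concave, with

$$f(0)=0,\qquad 0<f'\le f'(0)=\chi,\qquad 1-f\ge a_0 .$$

Let $p_s(\ell)=1-\operatorname{Corr}(h(s),h(s+\ell))$, which lies in $[0,1]$ because $K,A\ge0$. Let $\bar p$ and $\underline p$ be its upper and lower limits as $s\to\infty$. With $E_1,E_2$ independent exponential variables of mean one, set

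$$\mathcal Tp(\ell)=k(\ell)+(1-k(\ell))\,E\big[f(p(\ell-E_1+E_2));\,E_1<\ell\big].$$

Equations (3) and (5) and Fatou's lemma give $\bar p\le\mathcal T\bar p$ and $\underline p\ge\mathcal T\underline p$.

Let $\mu$ be the largest number in $[0,1]$ such that $\mu\bar p\le\underline p$. Concavity gives $f(\mu\bar p)\ge\mu f(\bar p)$, and so

$$\underline p\ge\mu\bar p+(1-\mu)k .$$

On the other hand, $\bar p(\ell)\le k(\ell)+1-e^{-\ell}\le c\,k(\ell)$. This contradicts the maximality of $\mu$ unless $\mu=1$. Thus $p_s$ converges to a fixed point $p$ of $\mathcal T$. The same argument shows that the fixed point is unique.

Conditioning on the clock as in part A, we obtain

$$\lim_{s\to\infty}\ \lim_{C\to\infty}\ \lim_{N\to\infty}n_{N,C}(s,t)=n(t),\tag{7}$$

where the innermost limit is in probability. Here $n(t)$ is the frequency of up states longer than $t$ for a unit whose input is stationary and Gaussian with correlation $1-p$. The pooled distribution of permanence times is $\Pr(T>t)=n(t)/n(0)$. We say that the exponent is $\gamma$ when $n(t)$ scales as $t^{1-\gamma}$.

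Write $p=k+(1-k)y$, so that $y$ is the expectation in the definition of $\mathcal T$. Differentiating it twice gives

$$y''=y-1+\lambda\,(1-f(p)),\qquad y(0)=0,\qquad 0\le y\le1,\tag{8}$$

with $\lambda=1$.

**Deterministic relaxation.** The constant $\lambda$ lets us also treat the equation $\dot\nu=-\nu+\mathcal S(h)$. A *stationary mean-field solution* of it is a stationary Gaussian process $h$, with $\sigma>0$, that satisfies (3) with stationary $\tilde x$ and $\nu(t)=\int_0^\infty e^{-s}\mathcal S(h(t-s))ds$. In this variant a unit is called up when $h>h_c$, and $\chi$ is still defined by (6). We have

$$A(0,\ell)=\langle\mathcal S^2\rangle\,\Lambda(\ell),\qquad \Lambda=\tfrac12e^{-|\cdot|}*F(1-p).$$

Hence $y=1-\Lambda/\Lambda(0)$ solves (8), with

$$y'(0)=0,\qquad \lambda=1/\Lambda(0)\in[1,1/a_0].$$

Such solutions exist for every $(m,\sigma)$. Indeed, $1-p\mapsto(1-k)\Lambda/\Lambda(0)$ preserves the set of positive definite functions from $\mathbb R$ to $[0,1]$ that equal $1$ at the origin and have Lipschitz constant at most $\epsilon+1/a_0$. For locally uniform convergence, this convex set is compact and the map is continuous. Schauder's theorem gives a fixed point, and (3) then determines $g$ and $\theta$.

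Parts C and D apply to both dynamics.

### *C. Scaling of the correlation function*

We fix $\mathcal S$ and $h_c$ and take a sequence of states and of durations $t$ such that

$$(m,\sigma)\to(m_0,\sigma_0),\qquad\sigma_0>0,\qquad 1\ll t\ll\tau .\tag{9}$$

Let $\chi_0=\lim\chi$. Note that $k(\ell)\le\epsilon\ell$, and that $k(st)\sim s\epsilon t\to0$ for fixed $s>0$.

**Monotonicity.** Write (8) as $y''=G(\ell,y)$. For $z<1$ we have $\partial_\ell G(\ell,z)=-\lambda f'\,k'(\ell)(1-z)<0$.

Suppose that $y'(\ell_1)<0$. Let $\ell_2\le\infty$ be the next zero of $y'$, and let $y_2=y(\ell_2)$. If $\ell_2=\infty$, then $y'\to0$, because $y$ converges and $y''$ is bounded. Since $y(0)=0\le y_2<y(\ell_1)$, there is a last time $\ell_0<\ell_1$ at which $y=y_2$. On $(\ell_0,\ell_2)$ we have $y>y_2$, so the function

$$\mathcal E(\ell)=\tfrac12y'(\ell)^2-\int_{y_2}^{y(\ell)}G(\ell,z)\,dz$$

has derivative $-\int_{y_2}^y\partial_\ell G\,dz>0$. But $\mathcal E(\ell_0)\ge0=\mathcal E(\ell_2)$, a contradiction. Thus $y$ and $p$ are nondecreasing.

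**An upper bound.** Since $f(p)\le f(y)+\chi\epsilon\ell$, equation (8) gives

$$y''\ge a_0(\lambda-1)+y-f(y)-\chi\epsilon\ell .\tag{10}$$

Let $U(\ell)$ be the largest $z\in[0,1]$ with $z-f(z)\le\chi\epsilon\ell$. This inequality defines a convex set of pairs $(\ell,z)$, so $U$ is concave. On a component of $\{y>U\}$, the function $y-U$ is convex by (10), is positive, and tends to zero at the left endpoint. It would then grow without bound, which is impossible. Hence

$$y\le U,\qquad p(\ell)\le\epsilon\ell+U(\ell).\tag{11}$$

**The stable and critical cases.** If $\chi_0=1$, then as $z\to0$ and $(m,\sigma)\to(m_0,\sigma_0)$,

$$\chi z-f(z)=(a+o(1))z^\kappa .\tag{12}$$

This expansion is known (see [7]) and follows from Price's formula. For smooth $\mathcal S$ we have $-f''=\sigma^4E[\mathcal S''(h)\mathcal S''(h')]/\langle\mathcal S^2\rangle$. This gives $\kappa=2$ and $a=\sigma_0^4\langle\mathcal S''^2\rangle/(2\langle\mathcal S^2\rangle)>0$. For threshold-linear $\mathcal S$ we have $\chi=1-m\langle\mathcal S\rangle/\langle\mathcal S^2\rangle$, so $m_0=0$, and

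$$-f''(z)=\frac{\sigma^2}{\langle\mathcal S^2\rangle}\,\frac{e^{-m^2/(\sigma^2(2-z))}}{2\pi\sqrt{z(2-z)}} .$$

This gives $\kappa=3/2$ and $a=2\sqrt2/(3\pi)$.

Define an index $H$ and a scale $\omega\to0$ by

$$H=\tfrac12,\quad\omega=\frac{\epsilon t}{1-\chi_0}\quad\text{if }\chi_0<1;\qquad\quad H=\frac1{2\kappa},\quad\omega=\Big(\frac{\epsilon t}a\Big)^{2H}\quad\text{if }\chi_0=1 .$$

In the critical case we assume in addition that

$$t^{-2}+|\chi-1|\log t\ll(\epsilon t)^{1-2H}.\tag{13}$$

In both cases $\omega/t^2$ and $(\chi-1)_+\omega$ are then $o(\epsilon t)$. Moreover, locally uniformly in $z\ge0$,

$$\frac{z\omega-f(z\omega)}{\epsilon t}\to z^{1/(2H)} .\tag{14}$$

We now show that, for $s$ in any bounded set,

$$\frac{p(st)}\omega\to s^{2H},\qquad \frac{p(st)}\omega\le c\min\big\{s^{2H}+o(1/\log t),\ ts\big\}.\tag{15}$$

*Step 1: upper bounds.* If $\chi_0<1$, then (11) and $f(z)\le\chi z$ give $p(\ell)\le\epsilon\ell/(1-\chi)$. If $\chi_0=1$, then $\epsilon t=o(\omega)$, and (11), (14) and the convexity of $z-f(z)$ give $\limsup p(st)/\omega\le s^{2H}$. In this case (12) also gives $cU^\kappa\le\chi\epsilon\ell+(\chi-1)_+U$, so

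$$U(\ell)\le c'(\epsilon\ell)^{2H}+c'(\chi-1)_+^{1/(\kappa-1)} .$$

The last term is $o(\omega/\log t)$ by (13).

*Step 2: $\lambda-1=o(\epsilon t)$.* Only deterministic relaxation needs an argument. Integrating (10) twice over $[0,\delta t]$, with $y(0)=y'(0)=0$, gives

$$a_0(\lambda-1)\le\frac{2y(\delta t)}{(\delta t)^2}+c(\chi-1)_+\omega+\chi\delta\epsilon t=(\chi\delta+o(1))\,\epsilon t .$$

Here $\delta>0$ is arbitrary.

*Step 3: lower bound.* Take the second difference of $y$ at the points $(s-2\delta)t$, $(s-\delta)t$ and $st$. It shows that $|y''(\ell)|\le c\omega/(\delta t)^2=o(\epsilon t)$ for some $\ell\in[(s-2\delta)t,st]$. At that point, (8) reads

$$p-f(p)=y''+k(1-y)-(\lambda-1)(1-f(p))=\epsilon\ell+o(\epsilon t).$$

By (14), $p(\ell)/\omega=(\ell/t)^{2H}+o(1)$. Since $p$ is nondecreasing and $\delta$ is arbitrary, the limit in (15) follows.

*Step 4: short lags.* On $[0,1]$ both $y$ and $y''$ are $O(\omega)$, hence so is $y'$. Thus $p(\ell)\le c\omega\ell$ there. For $1\le\ell=O(t)$ the same bound follows from $p=O(\omega)$. This completes the proof of (15).

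**The chaotic case.** Let $\chi_0>1$. Since $y$ and $y''$ are bounded, so is $y'$. Along a subsequence, $\lambda\to\lambda_0$ and $y\to y_0$ locally in $C^1$. With $F$ now evaluated at $(m_0,\sigma_0)$, the limit is nondecreasing and solves

$$y_0''=\Psi(y_0),\qquad \Psi(z)=\lambda_0F(1-z)-(1-z).$$

Suppose that $y_0\equiv0$, and put $\beta^2=(\chi_0-1)/2$. The function $\xi=y'\ge0$ would eventually satisfy

$$\xi''=\xi-\lambda f'(p)\big[(1-k)\xi+k'(1-y)\big]<-\beta^2\xi\quad\text{on }[0,\pi/\beta].$$

This is impossible, because

$$\int_0^{\pi/\beta}(\xi''+\beta^2\xi)\sin(\beta\ell)\,d\ell=\beta\big(\xi(0)+\xi(\pi/\beta)\big)\ge0 .$$

Hence $y_0$ increases to a limit $1-q>0$, and $\Psi(1-q)=0$. We have $q>0$ because $\Psi(1)>0$. For deterministic relaxation, conservation of energy also gives $\int_0^{1-q}\Psi=0$, as in [4,5]. So $q\in(0,1)$ satisfies

$$F(q)=q\quad\text{(random updating)},\qquad \int_q^1F=\frac{1-q^2}2\,\frac{F(q)}q\quad\text{(deterministic relaxation)}.\tag{16}$$

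Each equation has at most one root in $(0,1)$. For the first, $F$ is strictly convex and $F(1)=1$. For the second, the difference of the two sides vanishes at $1$ and has derivative $-\frac12(1-q^2)(F(q)/q)'$. This derivative has at most one zero in $(0,1)$, since $F(q)/q$ is strictly convex. Thus $q$ does not depend on the subsequence, and it suffices to argue along the subsequence from now on.

Since $y_0''$ is negative somewhere, the convex function $\Psi$ is negative somewhere below $1-q$. It is therefore positive and increasing above $1-q$. If $y(2t)\ge1-q+\delta$ infinitely often, then $y''\ge c$ on $[2t,3t]$, which contradicts $0\le y\le1$. We conclude that for every $\delta>0$ there is a fixed $L$ such that, eventually,

$$p(\ell)\le\min\{c\ell,\ 1-q+\delta/2\}\quad(\ell\le2t),\qquad\quad p(\ell)\ge1-q-\delta\quad(\ell\ge L).\tag{17}$$

### *D. Distribution of permanence times*

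We use three standard facts about centred continuous Gaussian processes [14].

- *Slepian's inequality.* At unit variance, the probability of staying above a given level is nondecreasing in the correlations.
- *Dudley's bound.* The expected modulus of continuity at $L^2$ distance $\delta$ is at most $c\int_0^\delta\sqrt{\log\mathcal N(\alpha)}\,d\alpha$, where $\mathcal N(\alpha)$ is the covering number at radius $\alpha$.
- *Borell's inequality.* The supremum exceeds its mean by $z$ with probability at most $e^{-z^2/(2V)}$, where $V$ is the largest variance.

Let $Z=(h-m)/\sigma$ and $b=(h_c-m)/\sigma\to b_0$. Let $t_0\le0$ be the last ring before time $0$, and let $\Pi_t$ consist of $t_0$ and the rings in $(0,t]$. For deterministic relaxation, take $t_0=0$ and $\Pi_t=[0,t]$. The probability of being up throughout $[0,t]$ is $Q(t)=\Pr(Z>b\text{ on }\Pi_t)$.

By stationarity, $Q(0)-Q(t)$ is the probability of being, at time $t$, in an up state that began after time $0$. Summing over its starting time gives

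$$Q(0)-Q(t)=\int_0^tn(s)\,ds .\tag{18}$$

**The stable and critical cases.** We express the left side of (18) through an expected maximum, in the spirit of Molchan [9]. Given the clock, the process

$$Y(\ell)=Z(t_0+\ell)-(1-p(\ell))Z(t_0)$$

is independent of $Z(t_0)$. Suppose first that $|t_0|\le t$. The unit is up at time $0$ but not throughout $[0,t]$ exactly when

$$b<Z(t_0)\le b+\Delta,\qquad \Delta=\max_{t_0+\ell\in\Pi_t}\frac{b\,p(\ell)-Y(\ell)}{1-p(\ell)} .$$

By (15), the covariance of $s\mapsto Y(st)/\sqrt{2\omega}$ converges to that of a fractional Brownian motion $B_H$ with $EB_H(s)^2=s^{2H}$. The second part of (15) bounds the covering numbers of $[0,2]$. They are at most $c\alpha^{-1/H}$ for $\alpha_0\le\alpha\le1$, where $\alpha_0^2=o(1/\log t)$, and at most $ct/\alpha^2$ for $\alpha<\alpha_0$. The range $\alpha<\alpha_0$ contributes $o(1)$ to Dudley's integral. Therefore the process converges to $B_H$ in $C[0,2]$, and by Borell's inequality its supremum is bounded in $L^2$.

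The set $(\Pi_t-t_0)/t$ converges to $[0,1]$ in probability, and $p=O(\omega)$. Hence $\Delta/\sqrt{2\omega}$ converges in law to $\max_{[0,1]}B_H$ and is uniformly integrable. The event $|t_0|\le t$ thus contributes

$$(1+o(1))\,\varphi(b_0)M_H\sqrt{2\omega},\qquad M_H=E\max_{[0,1]}B_H,$$

to $Q(0)-Q(t)$, where $\varphi$ is the standard normal density.

The same computation with $\Pi_t=[0,t]$ gives $\Pr(Z(0)>b\ge\min_{[0,t]}Z)\le c\sqrt\omega$. Cutting $[t_0,t]$ into intervals of length $t$, we see that the event $|t_0|>t$ contributes at most

$$c\sqrt\omega\;E\big[2+|t_0|/t;\ |t_0|>t\big]=o(\sqrt\omega).$$

Replacing $t$ by $st$, we get $\int_0^{st}n\sim\varphi(b_0)M_H\sqrt{2\omega}\,s^H$ for every $s>0$. Since $n$ is nonincreasing, taking difference quotients at $s=1$ yields

$$n(t)\sim H M_H\,\varphi(b_0)\,\frac{\sqrt{2\omega}}t .\tag{19}$$

**The chaotic case.** Let $W$ be a standard normal variable, and put $q_\pm=q\pm\delta$.

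For the lower bound, (17) allows us to fix a constant $\beta'$ such that $p(\ell)\le(1-q_-)(1-e^{-\beta'\ell})$ for $\ell\le2t$. On $[-t,t]$, the process $Z$ is then more correlated than $\sqrt{q_-}\,W+\sqrt{1-q_-}\,O$. Here $O$ is an independent Ornstein–Uhlenbeck process of unit variance and rate $\beta'$. Borell's inequality on unit intervals and a union bound show that $\min_{[-t,t]}O\ge-\sqrt{2\log t}-c$ with probability at least $1/2$. Slepian's inequality now gives

$$Q(t)\ge\tfrac12(1-e^{-t})\Pr\Big(\sqrt{q_-}\,W>\sqrt{2(1-q_-)\log t}+c\Big)=t^{\,1-1/q_-+o(1)} .$$

For the upper bound, outside an event of probability $e^{-c't}$, the set $\Pi_t$ contains at least $ct$ points at mutual distances at least $L$. At these points $Z$ is less correlated than $\sqrt{q_+}\,W+\sqrt{1-q_+}\,W_j$, where the $W_j$ are independent standard normals. The probability that all $W_j$ exceed $-\sqrt{2(1-\delta)\log t}$ is at most $\exp(-t^{\delta+o(1)})$. Hence

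$$Q(t)\le t^{(1-\delta)(1-1/q_+)+o(1)} .$$

Together these bounds give $Q(t)=t^{1-1/q+o(1)}$. The upper bound did not use $t\ll\tau$, so it also gives $Q(t^{1+\delta})=o(Q(t))$ for every $\delta>0$. By (18) and monotonicity,

$$\frac{Q(t)-Q(t^{1+\delta})}{t^{1+\delta}}\le n(t)\le\frac{2Q(t/2)}t ,$$

and therefore $n(t)=t^{-1/q+o(1)}$.

Using $M_{1/2}=\sqrt{2/\pi}$, we can collect what has been proved.

**Theorem.** *Consider a sequence of steady states of the randomly updated network (1)–(2), with $n(t)$ given by the limit (7), or a sequence of stationary mean-field solutions with deterministic relaxation. Let $\mathcal S$ be smooth or threshold-linear, and assume (9).*

- ***Stable phase.*** *If $\chi_0<1$, the exponent is $3/2$:*
$$n(t)\sim\varphi(b_0)\sqrt{\frac\epsilon{\pi(1-\chi_0)}}\;t^{-1/2}.$$

- ***Edge of chaos.*** *Let $\chi_0=1$. Put $H=1/4$ for smooth $\mathcal S$ and $H=1/3$ for threshold-linear $\mathcal S$, and assume (13). Then $(Z(st)-Z(0))/\sqrt{2\omega}$ converges in law to $B_H(s)$, and the exponent is $7/4$ or $5/3$, respectively:*
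$$n(t)\sim\sqrt2\,HM_H\,\varphi(b_0)\,(\epsilon/a)^H\,t^{H-1}.$$

- ***Chaotic phase.*** *If $\chi_0>1$ and $q\in(0,1)$ is the root of (16), the exponent is $1+1/q>2$, in the sense that*
$$n(t)=t^{-1/q+o(1)}.$$

## Results

At $\chi=1$, condition (13) reads $t\gg\epsilon^{-1/5}$ for smooth units and $t\gg\epsilon^{-1/7}$ for threshold-linear units. For any fixed $D>0$, however small, the critical laws therefore hold on the windows $\tau^{2/5}\ll t\ll\tau$ and $\tau^{2/7}\ll t\ll\tau$. Condition (13) also specifies how far $\chi$ may deviate from $1$. We now verify the steady-state assumption in two families of networks.

**All three phases occur for the sigmoid of [1].** Take $\mathcal S(h)=(1+\tanh h)/2$ and $J=\theta=0$. Then $\langle\mathcal S\rangle=1/2$, so $r$, $\bar x$ and $v$ converge to limits that do not depend on $g$. The remaining equation of (4) is

$$\dot A/A=g^2(\bar x^2+v)\,\frac{1+\langle\tanh^2h\rangle}{4\sigma^2}-1 .$$

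The fraction decreases strictly from $\infty$ to $0$ as $\sigma$ grows. Hence every admissible initial condition converges to the same steady state. Its $\sigma$ depends only on the effective gain $\hat g=g\sqrt{\bar x^2+v}$, and increases from $0$ to $\infty$ with it. Moreover,

$$\chi=\sigma\langle\cosh^{-4}h\rangle\cdot\frac\sigma{1+\langle\tanh^2h\rangle}.$$

The first factor equals $\int\cosh^{-4}(h)\varphi(h/\sigma)\,dh$ and increases with $\sigma$. The second increases because $h(\tanh^2h)'\le2\tanh^2h<1+\tanh^2h$. So $\chi$ increases from $0$ to $\infty$ and equals $1$ at a single gain $\hat g_c$. As $\tau\to\infty$ with $\hat g$ fixed, and within the windows of the theorem,

$$\gamma=\tfrac32\ \ (\hat g<\hat g_c),\qquad\gamma=\tfrac74\ \ (\hat g=\hat g_c),\qquad\gamma=1+1/q\ \ (\hat g>\hat g_c).$$

The density of the rate at $\mathcal S(h)$ is proportional to $\varphi(h/\sigma)\cosh^2h$, which is bimodal when $\sigma^2>1/2$. Since $\chi<\sigma^2$, the rate histogram has distinct up and down peaks whenever $\chi\ge1/2$.

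**Depression can hold the network at the edge.** Take $\mathcal S(h)=\max(h,0)$, $J=\theta=h_c=0$, $u>0$ and any $g>\sqrt2$. Then

$$\dot A=\big[\tfrac12g^2(\bar x^2+v)-1\big]A,\qquad\dot r=-r+\sigma/\sqrt{2\pi}.$$

A fixed point with $A>0$ requires $\bar x^2+\bar xD^2/(2\tau_r)=2/g^2$. This equation has one root in $(0,1)$, which determines $r=(1/\bar x-1)/(u\tau_r)$, $A=\pi r^2$ and $\tau=\bar x\tau_r$. At this point $\chi=1$ exactly.

To prove stability, let $\alpha_r,\alpha_A,\alpha_x,\alpha_v$ be the relative perturbations of $r,A,\bar x,v$. The linearization of (4) is

$$\begin{aligned}\dot\alpha_A&=2(1-\rho)\alpha_x+\rho\alpha_v,&\dot\alpha_x&=-\alpha_x/\tau-ur\alpha_r,\\ \dot\alpha_r&=-\alpha_r+\tfrac12(\alpha_A+\dot\alpha_A),&\dot\alpha_v&=-2\alpha_v/\tau-2ur\alpha_r .\end{aligned}$$

The combination $\alpha_r-\alpha_A/2$ decays at rate one. On the invariant subspace where it vanishes,

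$$\frac d{dt}\Big[ur\alpha_r^2+(1-\rho)\alpha_x^2+\tfrac14\rho\alpha_v^2\Big]=-\frac{2(1-\rho)\alpha_x^2+\rho\alpha_v^2}\tau .$$

The only trajectory there with $\alpha_x=\alpha_v=0$ is zero. By LaSalle's principle the linearization is asymptotically stable, so the fixed point attracts an open set of initial conditions.

Now keep $g,u,D$ fixed and let $\tau_r\to\infty$. By homogeneity, we may rescale the rates and $u$ so that $\sigma=1$, without changing the up states. The theorem gives

$$n(t)\sim\frac{M_{1/3}}{3\sqrt\pi}\Big(\frac{3\pi\epsilon}{2\sqrt2}\Big)^{1/3}t^{-2/3},\qquad\epsilon\sim\frac{g^2D^2}{4\tau_r^2},\qquad\tau_r^{2/7}\ll t\ll\tau_r .$$

Thus the exponent $5/3$ needs no tuning of $g$, $u$ or $D$, although we did assume zero threshold and zero mean coupling. Self-tuning by depression or gain control is a known idea [15,16]. The new point is the permanence law that it produces.

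Both ingredients of [1] are needed in this example. With static synapses $x\equiv1$, the mean square rate grows exponentially. With $D=0$, part B has $k=0$ and gives $\sup\bar p\le f(\sup\bar p)$. In any steady state with $\chi\le1$ this forces $\bar p=0$, so the switching frequency tends to zero.

### Further analysis

**Recordings from one unit.** The laws are not an artefact of pooling different units. Suppose that $\rho$ is bounded away from zero and, passing to a subsequence, that $p_\infty=p(\infty)\ge\rho$ converges. We can write

$$Z=\sqrt{1-p_\infty}\,W+\sqrt{p_\infty}\,\tilde Z,$$

where $W$ is a standard normal variable, constant in time, and $\tilde Z$ is independent with correlation $1-p/p_\infty$. This correlation tends to zero at large lags, so $\tilde Z$ is mixing. Time averages along one trajectory of the limit unit therefore equal averages conditional on $W$.

For each fixed $W$, part D applies to $\tilde Z$ with a shifted threshold. The exponents $3/2$, $7/4$ and $5/3$ are unchanged. In the chaotic phase, $q$ is replaced by $1-(1-q)/\lim p_\infty$. This number lies in $(0,1)$, because $1-p_\infty\le(1-\rho)(q+o(1))$. The exponent of a single unit thus remains above $2$.

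**Short durations at criticality.** Consider random updating with $\chi=1$. Define $t_c$ by $\omega(t_c)=\epsilon t_c^3$, so that $t_c$ is of order $\epsilon^{-1/5}$ or $\epsilon^{-1/7}$, and suppose that $t_c\ll\tau$. Relations (11) and (14) remain valid at $t=t_c$. By (8), the functions $y(st_c)/\omega(t_c)$ are locally bounded in $C^2$, and every limit solves

$$\Theta''=\Theta^\kappa-s,\qquad\Theta(0)=0,\qquad0\le\Theta\le s^{1/\kappa}.$$

The solution is unique, because the absolute difference of two solutions is convex, sublinear and zero at the origin. For smooth units this is a boundary value problem for the first Painlevé equation [17].

We have $\Theta'(0)>0$, since otherwise $\Theta$ would become negative. Hence $p(\ell)\sim\Theta'(0)\,\omega(t_c)\,\ell/t_c$ uniformly for $\ell\ll t_c$, and part D applies with $H=1/2$. A critical network therefore shows the exponent $3/2$ for $1\ll t\ll t_c$, and its own exponent for $t_c\ll t\ll\tau$.

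**All-or-none synapses.** The noise need not be Gaussian. Let $x_{ij}\in\{0,1\}$ recover at rate $1/\tau_r$ and be depleted at rate $u\bar\nu_i$, with $u>0$. In part A, take $X_{ij}=1$ and couple $x_{ij}$ with $\tilde x_{ij}$ so that they differ with probability at most $uE\int_0^L|\bar\nu_i-r|$. The fourth-moment bound then gives the same limit (3), with $v=\bar x(1-\bar x)$ in place of the last equation of (4). The function $k$ keeps its form, and the theorem holds with $\rho=1-\bar x$.

## Discussion

Within this class of networks, both questions left by [1] have definite answers. Independent noise at individual slow synapses produces power-law permanence times in every phase. The exponent $3/2$, when it extends up to the synaptic time scale, identifies a stable network. At the edge of chaos, recurrence turns the locally Brownian synaptic noise into a rougher fractional Brownian input. The exponent then depends only on whether the transduction function is smooth or threshold-linear. Exponents above $2$, like the one reported for wake episodes, occur only in the chaotic phase of the model. Other mechanisms also produce them [10,11], so such data do not by themselves establish chaos.

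The results have several limits. They concern tails of distributions and an iterated limit, and they give no error bounds at finite size. Depletion is driven by the mean afferent rate. If each synapse were depleted by its own presynaptic rate, the system (4) would no longer close. For deterministic relaxation, we have classified the stationary mean-field solutions without proving convergence to them.

Finally, the up states studied here belong to local populations without intrinsic hysteresis, and they are not synchronized across the network. Replacing $Z$ by $-Z$ shows that the down states have the same exponents. The asymmetry between up and down states discussed in [1] therefore requires a further mechanism.
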